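# Logistic classifier in finite-dimensional linear spaces: a short proof of uniform consistency

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let a label $Y\in\{0,1\}$ depend on a random vector $X$ in a finite-dimensional linear space through $\mathsf P(Y=1\mid X=x)=p(x)$, where $p$ has the form $\phi(\theta x)$ for a known link $\phi$, or is a pointwise limit of such functions. Kazakeviciute and Olivo proved that, under a condition on the distribution $\mu$ of $X$, the maximum-likelihood estimator of $p$ is consistent in $\mathcal L^1(\mu)$ uniformly in $p$. We give a short self-contained proof, consisting of one covering argument and Markov's inequality. It applies to every fixed $\mu$ and gives an exponential bound, with a constant factor that depends on $\mu$, the link and the accuracy.**

***Index Terms*—Uniform consistency, logistic classifier, maximum likelihood, bracketing.**

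## I. Introduction

In binary classification, one observes a point $X$ of a finite-dimensional real linear space $E$ and has to predict its label $Y\in\{0,1\}$. Let $\mu$ be the distribution of $X$ and let $p_0(x)=\mathsf P(Y=1\mid X=x)$. The data are independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$, and we write $\mathsf P_{p_0}$ and $\mathsf E_{p_0}$ for the corresponding probability and expectation. An estimator $\hat p$ of $p_0$ gives classifiers by thresholding, and its error is measured by

$$d(p_0,\hat p)=\int_E|p_0-\hat p|\,\mathrm d\mu .$$

The estimator is *uniformly consistent* if this error tends to $0$ in probability, uniformly over the admissible functions $p_0$. This property passes from $\hat p$ to the induced classifiers (see [4], [5]).

We work in the model of [5]. Fix a link $\phi$, that is, an increasing homeomorphism of $[-\infty,\infty]$ onto $[0,1]$. For $\theta$ in the dual space $E'$, put $p_\theta(x)=\phi(\theta x)$. Let $P(E)=\{p_\theta\mid\theta\in E'\}$, and let $\bar P(E)$ be the set of pointwise limits of sequences from $P(E)$. For $p\in\bar P(E)$ denote

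$$q_p(x,1)=p(x),\qquad q_p(x,0)=1-p(x),\qquad L_n(p)=\prod_{i=1}^n q_p(X_i,Y_i).$$

The maximum-likelihood estimator is any

$$\hat p\in\arg\max_{p\in\bar P(E)}L_n(p).\tag{1}$$

Kazakeviciute and Olivo [5, Theorem 1] showed that $\hat p$ is uniformly consistent under the following condition on $\mu$: each $p\in\bar P(E)$ has a set of full measure on which all $p'\in\bar P(E)$ with $d(p',p)=0$ coincide with $p$. Their proof adapts Wald's method [8]. It takes eleven lemmas, which include compactness of $\bar P(E)$, semi-continuity of the expected log-likelihood and two uniform laws of large numbers. They ask whether the condition on $\mu$ can be dropped. We prove the following theorem, which contains theirs and shows that it can.

**Theorem 1.** *Let $\mu$ be any Borel probability measure on $E$ and let $\epsilon>0$. There exists $N<\infty$, depending only on $\mu$, $\phi$ and $\epsilon$, such that every estimator (1) satisfies, for all $n\ge1$,*

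$$\sup_{p_0\in\bar P(E)}\mathsf P_{p_0}\{d(p_0,\hat p)\ge\epsilon\}\le N\mathrm e^{-n\epsilon^2/16}.$$

*In particular, $\hat p$ is uniformly consistent.*

If $\hat p$ is not chosen measurably, the bound holds for the outer probability.

Our contribution is the proof, since consistency for arbitrary $\mu$ can also be approached through general empirical process theory. One route is van de Geer's reduction of Hellinger consistency to a uniform law of large numbers [6], followed by Vapnik–Chervonenkis theory. The route closest to ours combines the theorem of Adams and Nobel that countable VC classes have finite bracketing numbers [1] with the likelihood ratio inequalities of Wong and Shen [9]. Both routes leave the work to substantial general theorems. The proof below uses none of these theorems, no lemma of [5] and no law of large numbers. Among related results, Kieffer and Rohde [3] prove uniform Hellinger consistency for monotone binary regression on the line. Chardon, Pathak and Zhivotovskiy [2] bound the logistic likelihood ratio statistic uniformly over designs and parameters, but do not study the estimation error.

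Three ideas are borrowed. The construction of brackets from compactness and dominated convergence is classical (see [8] and [7, Example 19.8]). The passage to the kernel of a limiting direction, with induction on the dimension, comes from the subsequence argument in [5, Lemma 1]. Markov's inequality for the square root of a likelihood ratio is a standard device, used for example in [9]. The simplification comes from running the induction on finite covers of the parameter space, instead of on sequences. This produces a single finite family of envelopes that serves all $p_0$ at once.

In Section II we construct these envelopes. In Section III we deduce Theorem 1, and in Section IV we explain why no condition on $\mu$ is needed and comment on the estimator.

## II. Covering of $\bar P(E)$

For a non-empty set $S\subset E'$ denote

$$l_S(x)=\inf_{\theta\in S}\phi(\theta x),\qquad u_S(x)=\sup_{\theta\in S}\phi(\theta x),\qquad w_S=u_S-l_S .$$

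An infimum or supremum of continuous functions is semi-continuous, so all three functions are Borel. They take values in $[0,1]$.

**Lemma 1.** *For every finite Borel measure $\mu$ on $E$ and every $\delta>0$, the space $E'$ is a finite union of non-empty sets $S$ with $\int_E w_S\,\mathrm d\mu\le\delta$.*

*Proof:* We use induction on $\dim E$. If $\dim E=0$, take $S=E'$, for which $w_S=0$.

Let $\dim E\ge1$. Fix a norm on $E'$ and let $B$ be its closed unit ball. The map $\theta\mapsto b=\theta/(1+\|\theta\|)$ sends $E'$ onto the interior of $B$, and

$$\theta x=\frac{bx}{1-\|b\|}.\tag{2}$$

For $a\in B$ and $r>0$, let $S(a,r)$ be the non-empty set of all $\theta$ for which $\|b-a\|<r$.

Fix $a\in B$. Put $H=\ker a$ if $\|a\|=1$, and $H=\{0\}$ otherwise. In both cases $\dim H<\dim E$. Let $x\notin H$. As $b\to a$, the numerator in (2) and its positive denominator have limits which are not both zero. Hence $\theta x$ has a limit in $[-\infty,\infty]$, and so $\phi(\theta x)$ has a limit. This means that $w_{S(a,r)}(x)\to0$ as $r\to0$. By dominated convergence, there is $r_a>0$ with

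$$\int_{E\setminus H}w_{S(a,r_a)}\,\mathrm d\mu\le\delta/2 .$$

Apply the induction hypothesis to $H$ and the restriction of $\mu$ to $H$. It gives $H'=T_1\cup\dots\cup T_k$ with $\int_H w_{T_i}\,\mathrm d\mu\le\delta/2$ for all $i$. Then $S(a,r_a)$ is the union of the sets

$$S_i=\{\theta\in S(a,r_a)\mid \theta|_H\in T_i\},$$

of which we discard the empty ones. We have $w_{S_i}\le w_{S(a,r_a)}$ outside $H$ and $w_{S_i}\le w_{T_i}$ on $H$. Therefore $\int_E w_{S_i}\,\mathrm d\mu\le\delta$.

Since $B$ is compact, finitely many of the open balls with centre $a$ and radius $r_a$ cover it. The corresponding sets $S(a,r_a)$ cover $E'$, and we have just split each of them as required. ■

Let $S_1,\dots,S_N$ be a cover given by Lemma 1, and write $l_j=l_{S_j}$, $u_j=u_{S_j}$. If $p_{\theta_m}\to p$ pointwise, then some $S_j$ contains $\theta_m$ for infinitely many $m$. Hence

$$\text{every }p\in\bar P(E)\text{ satisfies }l_j\le p\le u_j\text{ on }E\text{ for some }j.\tag{3}$$

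In this case we say that the $j$th *bracket* contains $p$.

## III. Uniform consistency

The proof of Theorem 1 needs one numerical inequality.

**Lemma 2.** *If $0\le l\le p\le u\le1$ and $0\le p_0\le1$, then*

$$\sqrt{up_0}+\sqrt{(1-l)(1-p_0)}\le1+\frac{u-l}{2}-\frac{(p-p_0)^2}{8}.$$

*Proof:* Put $\alpha=\sqrt u-\sqrt{p_0}$ and $\beta=\sqrt{1-l}-\sqrt{1-p_0}$. The left-hand side equals $1+(u-l)/2-(\alpha^2+\beta^2)/2$. Note that $\sqrt s-\sqrt t\ge(s-t)/2$ for $0\le t\le s\le1$. Thus $\alpha\ge(p-p_0)/2$ if $p\ge p_0$, and $\beta\ge(p_0-p)/2$ if $p\le p_0$. In both cases $\alpha^2+\beta^2\ge(p-p_0)^2/4$. ■

*Proof of Theorem 1:* Apply Lemma 1 with $\delta=\epsilon^2/8$. The resulting $N$ brackets do not depend on $p_0$ or $n$. Define

$$g_j(x,1)=u_j(x),\qquad g_j(x,0)=1-l_j(x),$$

so that $q_p\le g_j$ whenever the $j$th bracket contains $p$.

Fix $p_0\in\bar P(E)$. Let $J$ be the non-random set of those $j$ for which the $j$th bracket contains some $p\in\bar P(E)$ with $d(p_0,p)\ge\epsilon$. Almost surely $L_n(p_0)>0$, so we can define

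$$Z_j=\prod_{i=1}^n\sqrt{\frac{g_j(X_i,Y_i)}{q_{p_0}(X_i,Y_i)}} .$$

If $d(p_0,\hat p)\ge\epsilon$, then by (3) $\hat p$ lies in a bracket with index $j\in J$. For this $j$, (1) gives $Z_j^2\ge L_n(\hat p)/L_n(p_0)\ge1$. By Markov's inequality and independence,

$$\mathsf P_{p_0}\{d(p_0,\hat p)\ge\epsilon\}\le\sum_{j\in J}\mathsf P_{p_0}\{Z_j\ge1\}\le\sum_{j\in J}\mathsf E_{p_0}Z_j=\sum_{j\in J}\rho_j^{\,n},\tag{4}$$

where

$$\rho_j=\int_E\Big(\sqrt{u_jp_0}+\sqrt{(1-l_j)(1-p_0)}\Big)\,\mathrm d\mu .$$

For $j\in J$, take $p$ in the $j$th bracket with $d(p_0,p)\ge\epsilon$. By the Cauchy–Schwarz inequality, $\int_E(p-p_0)^2\,\mathrm d\mu\ge\epsilon^2$. Integrating the inequality of Lemma 2, we obtain

$$\rho_j\le1+\frac\delta2-\frac{\epsilon^2}{8}=1-\frac{\epsilon^2}{16}\le\mathrm e^{-\epsilon^2/16}.$$

Hence the right-hand side of (4) is at most $N\mathrm e^{-n\epsilon^2/16}$, for every $p_0$. ■

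## IV. Discussion

The condition on $\mu$ enters [5] because the envelopes there are taken over $d$-balls, and such envelopes need not shrink with the radius. In the example of [5, Section VI], $\mu$ is uniform on a circle. For each point of the circle there is a function in $\bar P(E)$ that equals $1/2$ at that point and vanishes on the rest of the circle. These functions are at distance $0$ from each other, yet their supremum is $1/2$ on the whole circle. Lemma 1 groups functions by their parameters instead. The envelopes then shrink everywhere outside a proper subspace, and the induction takes care of any mass that $\mu$ puts on that subspace.

The definition (1) presupposes that the maximum is attained. For completeness, we recall the reason, which is the argument of [5, Lemma 1]. Since $L_n$ is continuous under pointwise convergence, its suprema over $P(E)$ and $\bar P(E)$ agree. Take a maximizing sequence $(p_{\theta_m})$, and pass to a subsequence along which $\theta_m/(1+\|\theta_m\|)$ converges. By (2), $p_{\theta_m}$ then converges outside a proper subspace. Repeat this step inside that subspace until it is reduced to $\{0\}$, where $p_{\theta_m}(0)=\phi(0)$. The resulting subsequence converges everywhere, and its limit is a maximizer.

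Exact maximization is not essential. Suppose that $\hat p\in\bar P(E)$ only satisfies $L_n(\hat p)\ge\mathrm e^{-n\eta_n}\sup_pL_n(p)$, for some non-random $\eta_n>0$. Then the threshold $1$ in (4) becomes $\mathrm e^{-n\eta_n/2}$, and the bound of Theorem 1 is multiplied by $\mathrm e^{n\eta_n/2}$. Uniform consistency therefore persists if $\eta_n\to0$. Such approximate maximizers can always be found in $P(E)$ itself.

Finally, as in [5], the uniformity is in $p_0$ for a fixed $\mu$. The compactness argument gives no explicit value of $N$, and we make no claim of uniformity in $\mu$.
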